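# THE WORST-CASE PRICE OF FEW STAGES IN RANKING-AND-SELECTION WITH COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much simulation effort can be lost by limiting ranking-and-selection to $r$ stages. There are $K$ alternatives with arbitrary means, common random numbers are allowed, and paired differences are sub-Gaussian with known bounds. For a fixed probability of good selection of at least $3/4$, the largest possible ratio between the optimal $r$-stage effort and the optimal fully sequential effort is of order $1+(\log K)/r^2$. The largest ratio is taken over all variance bounds and indifference zones. Thus, in the worst case, order $\sqrt{\log K}$ stages are necessary and sufficient to come within a constant factor of the sequential optimum. One iterative algorithm attains the upper bound for every pattern of variance bounds. The lower bound holds for normal outputs whose covariance comes from a nested partition.

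## 1 INTRODUCTION

Selecting the best of many simulated systems involves two costs. One is the number of simulation runs. The other is the number of stages, that is, the number of times we must wait for output before deciding what to simulate next. The procedure of Rinott (1978) uses two stages, but its effort per alternative grows with the number $K$ of alternatives. Ólafsson (1999) proposed instead to iterate inexpensive selections over a nested partition, with sample sizes that reflect the variation within each region. This raises a basic question: how much can iteration save, and how many iterations are needed to obtain the saving?

For independent systems with a common variance bound the answer is known. Effort linear in $K$ is achievable and necessary (Even-Dar et al. 2006; Mannor and Tsitsiklis 2004), and knockout tournaments attain this rate (Zhong and Hong 2022). With bounded outputs and $r$ stages, the loss is only an $r$-fold iterated logarithm of $K$, so about $\log^*K$ stages suffice (Agarwal et al. 2017; Jin et al. 2019). In that setting there is little to gain from long iteration.

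Simulation experiments, however, often use common random numbers, which make similar systems much cheaper to compare than dissimilar ones. Two-stage procedures for this setting include those of Nelson and Matejcik (1995) and Chick and Inoue (2001). Saad et al. (2023) give sequential bounds that adapt to the covariance, and Zhang and Peng (2024) cluster the alternatives by correlation. Di Castro et al. (2011) select a good vertex of a graph from noisy differences along its edges, and optimal designs for linear bandits (Fiez et al. 2019) also apply to such differences. The general bounds of these last two papers carry logarithmic factors in $K$. None of this work determines the trade-off between stages and effort under common random numbers.

Here we determine that trade-off in the worst case. Suppose that paired differences are sub-Gaussian with known bounds, and that the error probability is $\delta\le1/4$. We prove that the largest factor that can be lost by using only $r$ stages is, up to universal constants,

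$$1+\frac{\log K}{r^2\log(1/\delta)}.$$

In particular, no fixed number of stages removes the factor $\log K$. The hard problems are nested partitions, in which information about the optimum typically climbs only one level per stage.

Section 2 formulates the problem and develops the algorithm. Section 3 proves the upper and lower bounds and combines them in Theorem 4. Section 4 summarizes.

## 2 ALGORITHM DEVELOPMENT

We seek to minimize $f(\theta)=E[L(\theta)]$ over a set $\Theta$ of $K\ge2$ alternatives. Random number stream $i$ determines a vector $(L_i(\theta))_{\theta\in\Theta}$, and these vectors are independent copies of $L$. One *run* reveals $L_i(\theta)$ for one pair $(i,\theta)$. A stream may be used for any number of alternatives and may be revisited later.

**Assumption 1** *There are known numbers $d(x,y)=d(y,x)>0$ such that, for all $x\ne y$ and all real $\lambda$,*

$$E\exp\{\lambda[L(x)-L(y)-f(x)+f(y)]\}\le \exp\{\lambda^2d(x,y)^2/2\}.$$

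For normal outputs this says that $\operatorname{Var}[L(x)-L(y)]\le d(x,y)^2$. Nothing is assumed about the means.

**Definition 1** *In each of its stages, a procedure chooses a finite list of runs using the output of earlier stages and, possibly, randomization. At the end it selects $\hat\theta$. For $\epsilon>0$ and $0<\delta\le1/4$, it is* valid *if*

$$P[f(\hat\theta)\le\min f+\epsilon]\ge1-\delta$$

*for every distribution satisfying Assumption 1. Its* effort *is the supremum of its expected number of runs over these distributions. We write $T_r(d,\epsilon,\delta)$ for the infimum of the effort over valid procedures with at most $r$ stages, and $T_\infty$ when the number of stages is unrestricted.*

Throughout, $C$ denotes a universal constant that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Comparison Networks

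A *network* assigns a conductance $c_e\ge0$ to each pair $e=\{x,y\}$. Its edges are the pairs with $c_e>0$. Orient the pairs arbitrarily, and put

$$\nabla_ev=v(x)-v(y),\qquad \mathcal E(v,w)=\sum_ec_e\nabla_ev\,\nabla_ew,\qquad \mathcal E(v)=\mathcal E(v,v).$$

Let $R_c(x,y)$ denote effective resistance.

**Definition 2** *The* design cost *of $d$ is*

$$H(d)=\min\Big\{\sum_ec_ed(e)^2:\ R_c(x,y)\le1\text{ for all }x,y\Big\}.\tag{1}$$

This is a convex design problem of the kind studied by Ghosh et al. (2008). If a reversible random walk pays $d(e)^2$ to cross $e$, then $2H(d)$ is the least possible value of its largest expected round-trip cost (Chandra et al. 1996).

We need a nearly optimal network with few edges. De Carli Silva et al. (2016), extending Batson et al. (2012), prove that any sum $B$ of positive semidefinite $q\times q$ matrices has a nonnegative reweighting $B'$ with $O(q)$ nonzero terms and $B\preceq B'\preceq2B$. Apply this to the edge Laplacians of an optimal network, each augmented by one diagonal entry $c_ed(e)^2$. We obtain a network with

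$$O(K)\text{ edges},\qquad \sum_ec_ed(e)^2\le2H(d),\qquad \max_{x,y}R_c(x,y)\le1.\tag{2}$$

Fix this network and a reference alternative $o$. Let $A$ be its Laplacian with the row and column of $o$ removed. Let $G=A^{-1}$, extended by zero at $o$, and write $G_\theta=G(\theta,\cdot)$. The standard properties of this Green's function are

$$0\le G_\theta(x)\le G_\theta(\theta)=R_c(\theta,o)\le1,\qquad \mathcal E(G_\theta,v)=v(\theta)-v(o).\tag{3}$$

Thus $f(\theta)-f(o)$ can be estimated from paired differences on the edges. As $s$ decreases, the sets $\{G_\theta>s\}$ form growing nested regions around $\theta$. The algorithm refines the estimate of a promising alternative by resampling these regions from the inside out. The part of $G_\theta$ not yet refined is

$$u_{\theta,s}=\min(G_\theta,s).$$

To use few stages, the regions must grow in large steps. The next definition limits the change in both height and volume in each step.

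**Definition 3** *Let $\pi$ be a probability on $\Theta$ with $\pi(x)\ge1/(2K)$ for all $x$. Let $n\ge1$ be an integer, $t=n^{-2}$, and*

$$\mu_\theta(s)=\pi\{G_\theta\ge s\},\qquad j_\theta(s)=\Big\lfloor \frac{n\log(1/\mu_\theta(s))}{\log(2K)}\Big\rfloor\in\{0,\dots,n,\infty\}.$$

*A point $s$ of the grid $\{0,t,2t,\dots,1\}$ is a* jump *if $j_\theta(s)\ne j_\theta(s-t)$. The* rungs *of the $n$*-ladder *of $\theta$ are the grid points that are multiples of $1/n$ or lie within distance $t$ of a jump. If $a>a'$ are consecutive rungs, the* next region *of $a$ is $\{G_\theta>a'\}$.*

There are at most $n+1$ jumps, so a ladder descends from 1 to 0 in at most $7n$ steps. Consecutive rungs satisfy $a-a'\le1/n$. If $a-a'>t$, then $[a',a]$ contains no jump. Hence

$$a-a'=t\quad\text{or}\quad \mu_\theta(a'-t)\le(2K)^{1/n}\mu_\theta(a).\tag{4}$$

### 2.2 Multistage Sampling

The algorithm has an integer parameter $n\ge1$. For a sufficiently large universal constant $C_1$, let

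$$\beta=C_1\Big(\log\frac1\delta+\frac{\log K}{n^2}\Big),\qquad m_e=\Big\lceil\frac{512\beta\,c_ed(e)^2}{\epsilon^2}\Big\rceil,$$

$$m=\sum_em_e,\qquad m(x)=\sum_{e\ni x}m_e,\qquad \pi(x)=\frac{m(x)}{4m}+\frac1{2K}.$$

Each edge has its own sequence of paired differences, each obtained from a new stream at the cost of two runs. Let $\bar X_{e,k}$ be the average of the first $8^km_e$ of them, and put

$$\hat{\mathcal E}_k(v)=\sum_ec_e\nabla_ev\,\bar X_{e,k}.$$

Let $\ell=\lceil2\log_2n\rceil$. For each *level* $0\le k<\ell$, put $n_k=\lceil n2^{-k/2}\rceil$, so that $\sum_kn_k\le7n$. At level $k$ the algorithm keeps:

- a set $V_k\subseteq\Theta$, whose incident edges are sampled $8^{k+1}m_e$ times;
- for each $\theta$, a rung $a_k(\theta)$ of its $n_k$-ladder with $\{G_\theta>a_k(\theta)\}\subseteq V_k$.

The promising index of $\theta$ is

$$I(\theta)=\hat{\mathcal E}_0(G_\theta)+\sum_{k<\ell}(\hat{\mathcal E}_{k+1}-\hat{\mathcal E}_k)\big(G_\theta-u_{\theta,a_k(\theta)}\big).\tag{5}$$

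The $k$-th correction involves only edges incident to $V_k$. The telescoping form of (5) is borrowed from multilevel Monte Carlo (Giles 2008). When an index is misleading we cannot tell which level is responsible, so Step 4 below pays toward all levels at once, as in online covering algorithms (Buchbinder and Naor 2009).

#### 2.2.1 Algorithm Ladder

**Step 1.** Obtain $m_e$ differences on every edge. Set every $V_k=\emptyset$ and every $a_k(\theta)=1$. Give each pair $(x,k)$ a counter equal to zero.

**Step 2.** Begin an iteration by listing the alternatives in increasing order of $I$. Let $\theta$ be the first on the list.

**Step 3.** Call level $k$ *open* if $a_k(\theta)>0$. If no open level $k$ has the next region of $a_k(\theta)$ contained in $V_k$, go to Step 4. Otherwise lower $a_k(\theta)$ by one rung for one such $k$. Then replace $\theta$ by its successor on the list and repeat Step 3, or go to Step 5 if there is no successor.

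**Step 4.** Cast one *vote* for $\theta$. For each open level $k$, choose a point $x\notin V_k$ in the next region of $a_k(\theta)$ and add one to the counter of $(x,k)$. If the counter reaches $16^km(x)$, add $x$ to $V_k$. Return to Step 3 unless $Q=\lceil m/(200n)\rceil$ votes have been cast in this iteration.

**Step 5.** In one stage, bring the sample size of every edge incident to $V_k$ up to at least $8^{k+1}m_e$, for all $k$. Return to Step 2 until $200n$ iterations are complete.

**Step 6.** Draw $\lceil\log_2(5/\delta)\rceil$ votes uniformly with replacement, and call their recipients finalists. Obtain $m_e$ fresh differences on every edge. Select the finalist minimizing $\hat{\mathcal E}_0(G_\theta)$, computed from the fresh data.

Steps 2–4 involve no simulation, so the algorithm uses $200n+2$ stages.

## 3 EFFORT ANALYSIS

### 3.1 The Upper Bound

We begin with two facts about the network (2).

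**Lemma 1** *(a) If $v(o)=0$, then $\|v\|_\infty^2\le\mathcal E(v)$.*

*(b) For $s\ge0$, the vector $Au_{\theta,s}$ is nonnegative with sum at most one. Any two functions $u,u'$ of this form satisfy $\mathcal E(u-u')\le2\|u-u'\|_\infty$.*

**Proof:** Part (a) follows from (3) and the Cauchy–Schwarz inequality. For (b), a minimum of two functions that are superharmonic off $o$ is superharmonic off $o$, so $Au_{\theta,s}\ge0$. The sum of its entries is

$$\sum_yc_{oy}u_{\theta,s}(y)\le\sum_yc_{oy}G_\theta(y)=1.$$

Finally, $\mathcal E(u-u')=(Au-Au')^\top(u-u')$. □

The next lemma says that the regions containing a given point have few essentially different shapes, however large $K$ is. Let

$$\mathcal U_z=\{u_{\theta,s}:\theta\in\Theta,\ 0\le s\le G_\theta(z)\}.$$

**Lemma 2** *For every $z\in\Theta$ and $0<t\le1$, the family $\mathcal U_z$ is a union of at most $Ct^{-9}$ sets of diameter at most $t$ in the supremum norm.*

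**Proof:** For a vector $\kappa\ge0$ on $\Theta\setminus\{o\}$ with sum $|\kappa|$, define

$$G^\kappa=(A+\operatorname{diag}\kappa)^{-1},\qquad S^\kappa=G-G^\kappa,$$

both extended by zero at $o$. The entries of $G^\kappa$ are nonnegative, and by the resolvent identity they decrease as $\kappa$ increases. Since $(A+\operatorname{diag}\kappa)\mathbf 1\ge\kappa$, we also have $G^\kappa\kappa\le\mathbf 1$.

The matrix $S^\kappa$ is positive semidefinite. Hence $S^\kappa(x,y)=\langle\Phi^\kappa(x),\Phi^\kappa(y)\rangle$ for vectors of norm at most one, with $\Phi^\kappa(o)=0$. Moreover,

$$\sum_ec_e|\nabla_e\Phi^\kappa|^2=\operatorname{tr}(AS^\kappa)=\sum_x\kappa(x)G^\kappa(x,x)\le|\kappa|.\tag{6}$$

Fix $s>0$, and consider the alternatives $\theta$ with $G_\theta(z)\ge s$. We will approximate all their functions $u_{\theta,s}$ using one matrix of the form $S^\kappa$.

Let $\nu=Au_{z,s}$ and $\kappa=t^{-2}\nu$. By Lemma 1, $|\nu|\le1$, so $\operatorname{diag}\nu\succeq\nu\nu^\top$. Also $(G\nu)(\theta)=s$ and $\nu^\top G\nu\le s$. Comparing $G^\kappa$ with $(A+t^{-2}\nu\nu^\top)^{-1}$ and using the rank-one inversion formula gives

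$$S^\kappa(\theta,\theta)\ge\frac{(G\nu)(\theta)^2}{t^2+\nu^\top G\nu}\ge\frac{s^2}{t^2+s}\ge s-t^2.\tag{7}$$

Next put

$$\Gamma(x)=\sum_yc_{xy}|\Phi^\kappa(x)-\Phi^\kappa(y)|^2,\qquad \kappa'=\kappa+t^{-4}\Gamma.$$

By (6), $|\kappa'|\le3t^{-6}$. Neither $\kappa$ nor $\kappa'$ depends on $\theta$. Let

$$g=G^{\kappa'}(\theta,\cdot),\qquad \psi=(s-S^\kappa(\theta,\cdot))_+.$$

Then $0\le g\le1$, $Ag\le\mathbf 1_\theta$, and $\sum_xg(x)\Gamma(x)\le t^4$. Also $|\nabla_e\psi|\le|\nabla_e\Phi^\kappa|$, and $\psi(\theta)\le t^2$ by (7). Expanding the square on each edge gives

$$\begin{aligned}\mathcal E(g\psi)&=\mathcal E(g,g\psi^2)+\sum_{e=\{x,y\}}c_eg(x)g(y)(\nabla_e\psi)^2\\&\le g(\theta)\psi(\theta)^2+\tfrac12\sum_xg(x)\Gamma(x)\le2t^4.\end{aligned}$$

By Lemma 1(a), $\min(g,\psi)\le\sqrt{g\psi}\le2t$ everywhere. Write $S'_\theta=S^{\kappa'}(\theta,\cdot)$. Since $G_\theta=S'_\theta+g$ and $S'_\theta\ge S^\kappa(\theta,\cdot)$,

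$$0\le u_{\theta,s}-\min(S'_\theta,s)=\min\big(g,(s-S'_\theta)_+\big)\le2t.\tag{8}$$

It remains to cover the functions $S'_\theta$. Write $\Phi'=\Phi^{\kappa'}$. Choose a maximal set $J\ni o$ whose images under $\Phi'$ are more than $2t$ apart. For $y\in J\setminus\{o\}$, the function $(t-|\Phi'(\cdot)-\Phi'(y)|)_+$ has energy at least $t^2$ by Lemma 1(a). These functions have disjoint supports, so at most two vary on any edge $e$, each by at most $|\nabla_e\Phi'|$. By (6),

$$(|J|-1)t^2\le6t^{-6},\qquad\text{so}\qquad |J|\le7t^{-8}.$$

By maximality, every $S'_\theta$ is uniformly within $2t$ of some $S'_y$ with $y\in J$.

Finally, round $s$ down to a multiple of $t$. This leaves at most $2/t$ values, and the value zero gives only the zero function. By (8), every member of $\mathcal U_z$ is within $5t$ of one of at most $14t^{-9}$ functions. Replacing $t$ by $t/10$ completes the proof. □

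We now show that all large errors can be repaired, a whole rung at a time, by resampling a small part of the network. This is where the exponent 2 arises. One step multiplies the volume by about $e^{(\log K)/n}$, whereas a large error within the step has probability exponentially small in $\beta n$.

**Lemma 3** *There are universal constants $C_0,\gamma>0$ with the following property. Let $W$ be a random linear functional on the functions vanishing at $o$, with*

$$P[|W(v)|>y]\le2e^{-\beta y^2/\mathcal E(v)}\quad(y>0),\qquad \beta\ge C_0(1+n^{-2}\log K).$$

*Call a rung $a$ of the $n$-ladder of $\theta$* faulty *if $|W(u_{\theta,a})|>1$. Let $B$ be the union of the next regions of all faulty rungs of all alternatives. Then $E[\pi(B)]\le e^{-\gamma\beta}$. Also, each fixed alternative has a faulty rung with probability at most $e^{-\gamma\beta}$.*

**Proof:** Let $\mathcal N(\eta)$ be the covering number of $\mathcal U_z$ in the norm $\sqrt{\mathcal E}$. The family contains zero and has diameter at most $\sqrt2$. Dudley's tail inequality (Vershynin 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-y^2}$,

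$$\sup_{\mathcal U_z}|W|\le C\beta^{-1/2}\Big(y+\int_0^{\sqrt2}\sqrt{\log\mathcal N(\eta)}\,d\eta\Big).$$

Lemmas 1 and 2 give $\mathcal N(\eta)\le C\eta^{-18}$, so the integral is bounded. For large $C_0$, the set $F=\{z:\sup_{\mathcal U_z}|W|>1/2\}$ therefore satisfies

$$P[z\in F]\le2e^{-\beta/C}\quad\text{for every }z.\tag{9}$$

All the functions $u_{\theta,s}$ belong to $\mathcal U_\theta$, so (9) proves the last assertion.

Put $t=n^{-2}$. Let $\Omega$ be the event that $|W(u-u')|\le1/8$ whenever $u,u'$ are functions $u_{\theta,s}$ with grid values of $s$ and $\|u-u'\|_\infty\le t$. By Lemma 1(b) and a union bound,

$$P[\Omega^c]\le8K^2n^4e^{-\beta n^2/128}.\tag{10}$$

For each pair of grid points with $a-a'>t$, consider the alternatives for which $a,a'$ are consecutive rungs. Among them choose a maximal set $J(a,a')$ whose functions $u_{y,a}$ are more than $t$ apart in the supremum norm. By Lemma 2, each point $z$ lies in at most $Cn^{18}$ of the sets $\{G_y\ge a\}$, $y\in J(a,a')$. Thus (4) gives

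$$\sum_{y\in J(a,a')}\mu_y(a'-t)\le Cn^{18}(2K)^{1/n}.\tag{11}$$

Suppose that $\Omega$ occurs and that $a$ is a faulty rung of $\theta$. Then $a>0$. Let $a'$ be the rung below it. If $|W(u_{\theta,a'})|>1/2$, the next region of $a$ is contained in $F$.

Otherwise $|W(u_{\theta,a}-u_{\theta,a'})|>1/2$, which on $\Omega$ forces $a-a'>t$. Choose $y\in J(a,a')$ with $\|u_{\theta,a}-u_{y,a}\|_\infty\le t$. The same bound holds after truncation at $a'$. Consequently

$$|W(u_{y,a}-u_{y,a'})|>1/4,\qquad \{G_\theta>a'\}\subseteq\{G_y\ge a'-t\}.$$

The function $u_{y,a}-u_{y,a'}$ has energy at most $2/n$. For fixed $y,a,a'$, the first of these two relations therefore has probability at most $2e^{-\beta n/32}$. Combining this with (9)–(11) and summing over at most $2n^4$ pairs $(a,a')$ yields

$$E[\pi(B)]\le2e^{-\beta/C}+8K^2n^4e^{-\beta n^2/128}+Cn^{22}(2K)^{1/n}e^{-\beta n/32}.$$

Since $\beta n\ge C_0(n+n^{-1}\log K)$, this is at most $e^{-\gamma\beta}$ for suitable $C_0$ and $\gamma$. □

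**Theorem 1** *Under Assumption 1, for every $d$, $r\ge1$, $\epsilon>0$ and $0<\delta\le1/4$, there is a valid procedure with at most $r$ stages whose number of runs never exceeds*

$$C\Big[K+\frac{H(d)}{\epsilon^2}\Big(\log\frac1\delta+\frac{\log K}{r^2}\Big)\Big].\tag{12}$$

**Proof:** We first show that Algorithm Ladder is valid. Imagine that all paired differences are generated in advance. Put

$$Z_k(v)=\hat{\mathcal E}_k(v)-\mathcal E(v,f),\qquad \epsilon_k=2^{-k}\epsilon/8,\qquad W_k=(Z_k-Z_{k+1})/\epsilon_k.$$

By independence across edges, $Z_k(v)$ is sub-Gaussian with variance parameter at most $\epsilon^2\mathcal E(v)/(512\cdot8^k\beta)$. The parameter of $Z_k(v)-Z_{k+1}(v)$ is at most four times this. Hence Lemma 3 applies to $W_k$ with $n_k$ and $2^k\beta$ in place of $n$ and $\beta$. Let $B_k$ be the resulting set. It depends on the data but not on the decisions of the algorithm.

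By telescoping (5),

$$I(\theta)-f(\theta)+f(o)=Z_\ell(G_\theta)+\sum_{k<\ell}\epsilon_kW_k(u_{\theta,a_k(\theta)}).\tag{13}$$

Fix an optimal alternative $\theta_{opt}$. For large $C_1$, each of the following holds with probability at least $1-\delta/5$:

1. $|Z_\ell(G_\theta)|\le\epsilon_\ell$ for all $\theta$.
2. $\theta_{opt}$ has no faulty rung at any level.
3. $\sum_k16^k\sum_{x\in B_k}m(x)\le m/4$.

Indeed, the first fails with probability at most $2Ke^{-2^\ell\beta}$, and $2^\ell\ge n^2$. The second fails with probability at most $\sum_ke^{-\gamma2^k\beta}$. The sum in the third has mean at most $4m\sum_k16^ke^{-\gamma2^k\beta}\le\delta m/20$, so Markov's inequality applies. Assume that all three hold.

Call a vote faulty if one of the current rungs of its recipient is faulty. Each faulty vote increases a counter $(x,k)$ with $x\in B_k$. That counter never exceeds $16^km(x)$, so there are at most $m/4$ faulty votes.

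The rungs of $\theta_{opt}$ can be lowered at most $\sum_k7n_k\le49n$ times in all. Hence in at least $150n$ iterations the algorithm does not move past $\theta_{opt}$ on the list. Each such iteration casts $Q$ votes, all for alternatives with $I(\theta)\le I(\theta_{opt})$.

When a vote is cast, its recipient still has the rungs used to form the list. If the vote is not faulty, the error (13) is therefore at most $\epsilon/4$ in absolute value, as it is for $\theta_{opt}$. Thus at least $150nQ-m/4\ge100nQ$ votes go to alternatives with $f(\theta)\le f(\theta_{opt})+\epsilon/2$. There are at most $200nQ$ votes in total.

It follows that some finalist is within $\epsilon/2$ of optimal, except with probability $\delta/5$. The fresh estimate of each finalist errs by more than $\epsilon/4$ with probability at most $2e^{-16\beta}$, and the sum of these probabilities is at most $\delta/5$. This proves validity.

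Adding $x$ to $V_k$ requires at most $8^{k+1}m(x)$ differences, which is $8\cdot2^{-k}$ per unit of its counter. Each vote therefore accounts for at most 16 differences. The total number of runs is at most

$$2(2m+3200nQ)\lesssim m+n\lesssim K+n+\beta H(d)/\epsilon^2,$$

by (2). For $r\ge202$, take $n=\min\{K,\lfloor(r-2)/200\rfloor\}$ to obtain (12). For $r<202$, take $n=1$ and select the smallest index immediately after Step 1. In that case $\ell=0$, and the first event above gives validity. □

For normal outputs the variances need not be known. A first stage in the manner of Rinott suffices.

**Corollary 1** *Suppose that $L$ is normal with unknown covariance, and that $d(x,y)^2=\operatorname{Var}[L(x)-L(y)]>0$ for $x\ne y$. For $\delta\le1/4$, a procedure that does not know $d$ selects within $\epsilon$ of the optimum with probability at least $1-\delta$, using at most $r+1$ stages. Its expected number of runs is at most (12) plus $CK\log(K/\delta)$.*

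**Proof:** Simulate all alternatives on $1+\lceil16\log(K^2/\delta)\rceil$ common streams. Let $\hat d^2$ be twice the sample variance of each difference. The chi-square lower tail bound gives $\hat d\ge d$ for all pairs with probability at least $1-\delta/2$. Apply Theorem 1 on new streams with $\hat d$ and $\delta/2$. The optimal network for $d$ is feasible for $\hat d$, so $E[H(\hat d)]\le2H(d)$. □

### 3.2 Lower Bounds

To compare (12) with fully sequential sampling, we need a lower bound on $T_\infty$. It follows from the usual change-of-measure argument (Kaufmann et al. 2016), with noise constructed from the dual of the design problem.

**Theorem 2** *For every $d$, $\epsilon>0$ and $0<\delta\le1/4$,*

$$T_\infty(d,\epsilon,\delta)\gtrsim K+H(d)\epsilon^{-2}\log(1/\delta).$$

**Proof:** Minimize the cost in (1) subject only to $R_c(\theta,o)\le1$ for all $\theta$. The minimum $H_o$ is at least $H(d)/2$, by the triangle inequality for resistance. In this proof, $G$ is the Green's function of a minimizing network.

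The problem is convex and strictly feasible, and $\partial R_c(\theta,o)/\partial c_e=-(\nabla_eG_\theta)^2$. The Karush–Kuhn–Tucker conditions give multipliers $\lambda_\theta\ge0$ with

$$\sum_\theta\lambda_\theta(\nabla_eG_\theta)^2\le d(e)^2.\tag{14}$$

Equality holds if $c_e>0$, and $G_\theta(\theta)=1$ if $\lambda_\theta>0$. Multiplying (14) by $c_e$ and summing gives $\sum_\theta\lambda_\theta=H_o$.

Let $L=f+\sum_\theta\sqrt{\lambda_\theta}\,g_\theta G_\theta$, where $g$ is a standard normal vector. Assumption 1 holds by (14). Under $f_0=-2\epsilon\mathbf 1_o$, only $o$ is an acceptable selection. If $\lambda_\theta>0$, then $o$ is unacceptable under $f_\theta=f_0-4\epsilon G_\theta$. The relative entropy $\Delta_\theta$ of the record of a valid procedure under $f_0$ with respect to $f_\theta$ therefore satisfies

$$\Delta_\theta\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac13\log\frac1\delta.$$

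Passing to $f_\theta$ amounts to shifting $g_\theta$ by $-4\epsilon/\sqrt{\lambda_\theta}$ in every stream. After orthogonalization against earlier runs on its stream, a run reveals either nothing or $\langle w,g\rangle$ for a unit vector $w$. In the latter case it contributes $8\epsilon^2w_\theta^2/\lambda_\theta$ to $\Delta_\theta$. By the chain rule,

$$\tfrac13H_o\log(1/\delta)\le\sum_\theta\lambda_\theta\Delta_\theta\le8\epsilon^2E_{f_0}[\text{runs}].$$

Finally, for $\theta\ne o$, the means $f_0$ and $f_0-4\epsilon\mathbf 1_\theta$ give identical records until $\theta$ is simulated. Under $f_0$, each such $\theta$ must thus be simulated with probability at least $1-2\delta\ge1/2$. □

We now construct problems that need many stages. Partition the feasible region into $M\ge4$ subregions, and repeat to depth $D$. This gives a tree whose $M^D$ leaves are the alternatives. Each non-root node $u$ has an unknown *offset* $x_u$ and a variance $\sigma_u^2=M^{-\operatorname{depth}(u)}$. We identify $u$ with the edge above it. Let

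$$L_i(\theta)=\sum_{u\text{ on the path to }\theta}(x_u+\xi_{i,u}),\qquad \xi_{i,u}\sim N(0,\sigma_u^2)\text{ independently}.\tag{15}$$

It is easier to analyze an experiment in which offsets are measured separately. A *node measurement* of $u$ with precision $q$ returns an independent $N(x_u,1/q)$ variable and costs $q\sigma_u^2$.

**Lemma 4** *Any procedure for model (15) can be reproduced by node measurements, with the same number of stages and at cost at most 256 per run.*

**Proof:** Order the runs within each stage. Consider a run of $\theta$ on a stream already used for a set $S\not\ni\theta$. Use the inner product $\sum_u\sigma_u^2v_uw_u$. Let $\phi$ be the component of the path indicator of $\theta$ orthogonal to the path indicators of $S$, and let $\rho=\sum_u\sigma_u^2\phi_u^2$.

Given the earlier runs, the new run is equivalent to observing $\sum_u\phi_ux_u$ with independent $N(0,\rho)$ noise. The vector $\phi$ depends only on the list of runs, so it is known when the stage begins.

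By Thomson's principle, $\phi$ is the unit current between $\theta$ and the grounded set $S\cup\{\text{root}\}$, with edge resistances $\sigma_u^2$. The total voltage is $\rho$, so $|\phi_u|\le\min(1,\rho/\sigma_u^2)$. The current decomposes without cancellation into paths starting at $\theta$. The numbers $\sigma_u$ fall by a factor of at least two at each depth. Hence a path whose highest upward edge is $u$ has total $\sigma$-length at most $4\sigma_u$, and

$$\Lambda:=\sum_u|\phi_u|\sigma_u\le4\sum_{u\text{ on the path to }\theta}\min(\sigma_u,\rho/\sigma_u)\le16\sqrt\rho.$$

Measure each $u$ with $\phi_u\neq0$ at precision $|\phi_u|\Lambda/(\sigma_u\rho)$. The $\phi$-weighted sum of the results has the required mean and variance $\rho$. The cost is $\Lambda^2/\rho\le256$. □

**Theorem 3** *Let $r\ge1$, $D=2r+2$ and $K\ge(20D)^{4D}$. There is a function $d$ on $K$ alternatives with $H(d)\le144r^2$ such that, for all $\epsilon>0$ and $0<\delta\le1/4$,*

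$$T_r(d,\epsilon,\delta)\gtrsim\frac{\log K}{\epsilon^2}.$$

*This holds even if the outputs are normal with known covariance and the optimum is better than every other alternative by at least $2\epsilon$.*

**Proof:** Take $M=\lfloor K^{1/D}\rfloor\ge(20D)^4$ in (15), and let $d^2$ be the variance of each difference.

*The design cost.* Let each leaf represent itself, and let every other node share the representative of one of its children. Join the representatives of each node and its parent, when distinct, by conductance $2D$. Every leaf then has resistance at most $1/2$ to the root's representative $\theta_0$. A link at depth $k$ has $d^2\le4M^{-k}$, so the cost is at most $8D^2$.

If $K>M^D$, add alternatives with output $L(\theta_0)+2\epsilon$. Give them the distances of $\theta_0$, replacing zero distances by a sufficiently small positive number, and join them to $\theta_0$ by conductance 2. Then $H(d)\le9D^2\le144r^2$. These copies provide no new information and will never be acceptable, so we ignore them.

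*Random offsets.* Put $h=2\epsilon$ and $p=M^{-1/2}$. We mark nodes from the root downward by the following independent choices.

- Each marked internal node chooses one child uniformly as its *heir*. Heirs are marked.
- All other non-root nodes are *ordinary*. An ordinary internal node is a *decoy* with probability $p$. Decoys are marked, and the remaining ordinary nodes are not.

Decoys have offset $h$, leaves that are heirs have offset $-h$, and all other offsets are zero. The root is marked under $P_1$ and unmarked under $P_0$.

Under $P_1$, the heirs of the root form a path $v_{D-1},\dots,v_0$, indexed by height above the leaves. We have $f(v_0)=-h$. Every other marked leaf has a decoy ancestor, so all other means are nonnegative. A valid procedure must therefore select $v_0$.

Suppose that a valid $r$-stage procedure has effort $T$. Abort it before any stage that would take it beyond $4T$ runs. It still succeeds under $P_1$ with probability at least $1/2$. By Lemma 4 we may replace it by a procedure that uses node measurements and always has cost at most $1024T$.

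Let $q_t(u)$ be the total precision spent on $u$ through stage $t$. Let $\tau(u)$ be the first stage with $h^2q_t(u)>\frac14\log M$, or infinity if there is none. The event $\{\tau(u)=t\}$ is determined by the record through stage $t-1$. Let $\rho_j$ be the expected fraction, under $P_0$, of nodes of height $j$ with $\tau(u)\le r$. Since $\sigma_u^2$ is the reciprocal of the number of nodes at the height of $u$,

$$\sum_j\rho_j\le\frac{4096\,h^2T}{\log M}.\tag{16}$$

We show that the success probability is less than $1/2$ if $\sum_j\rho_j\le r/420$.

*Likelihood ratios.* All ratios below use the data through stage $t$.

- $Y_t(u)$ compares "$u$ is an heir" with "$u$ is ordinary," using the data on $u$ and its descendants.
- For internal $u$, $\lambda_t(u)$ compares "$u$ is marked" with "$u$ is unmarked," using the data on its proper descendants.
- $b_t(u)$ compares offset $h$ with offset zero, using the data on $u$ alone.

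The likelihood factors over nodes, even under adaptive sampling. For a non-root internal node it follows that

$$\lambda_t(u)=\frac1M\sum_{w\text{ child of }u}Y_t(w),\qquad Y_t(u)=\frac{\lambda_t(u)}{1-p+p\lambda_t(u)b_t(u)}.\tag{17}$$

The likelihood of an ordinary internal node is at least $1-p$ times that of an unmarked one. Apply this along the path from the root to an internal node $u$ of height $j<D$, and use $(1-p)^{-D}\le2$. For any event $F$ determined by the record through stage $t$, we obtain

$$P_1[F,\ v_j=u]\le2M^{j-D}E_0[\lambda_t(u)\mathbf 1_F].\tag{18}$$

For $1\le j<D$, separate the heir's term in (17):

$$\lambda_t(v_j)=S_{j,t}+Y_t(v_{j-1})/M.\tag{19}$$

Given $v_0$, the subtree of each other child $w$ of $v_j$ has the ordinary prior, independently of the rest of the tree. Its ratio $Y_t(w)$ is thus a martingale with mean one. Hence $S_{j,t}$ is a nonnegative martingale under $P_1[\,\cdot\mid v_0]$ with mean at most one, and

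$$P_1[\max_tS_{j,t}>y]\le1/y.\tag{20}$$

The offset of $v_j$ is zero, so $e^{-h^2q_t(v_j)}/b_t(v_j)$ is also a martingale with mean one: it is the likelihood ratio of offset $-h$ to offset zero. Let $\Omega$ be the event that, for all $t$ and $1\le j<D$, this martingale is at most $M^{1/4}$ and $S_{j,t}\le M/4$. Then

$$P_1[\Omega^c]\le DM^{-1/4}+4D/M\le1/10.$$

*The speed of information.* Let $\alpha_j$ be the first stage with $Y_t(v_j)>M$, or infinity if there is none. Note that $\alpha_j\ge1$. On $\Omega$ we claim that

$$\alpha_j\ge\max\{\alpha_{j-1},\tau(v_j)\},\qquad1\le j<D.\tag{21}$$

Indeed, if $t<\alpha_{j-1}$, then (17) and (19) give $Y_t(v_j)\le2(M/4+1)\le M$. If $t<\tau(v_j)$, then $1/b_t(v_j)\le M^{1/2}$, and (17) gives $Y_t(v_j)\le1/(pb_t(v_j))\le M$.

Call height $j\in\{1,\dots,2r\}$ *lucky* if $\tau(v_j)\le\min(r,\alpha_{j-1})$. In that case (19) shows that either $\max_tS_{j,t}>20$ or $\lambda_{\tau(v_j)-1}(v_j)\le21$. Apply (18) at stage $t-1$ to the events $\{\tau(u)=t,\ \lambda_{t-1}(u)\le21\}$, and sum over $t$ and over $u$ of height $j$. Together with (20), this gives

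$$P_1[j\text{ is lucky}]\le1/20+42\rho_j.$$

The expected number of lucky heights is therefore at most $r/5$. The probability that more than $r$ are lucky is at most $1/5$.

Suppose that $\Omega$ occurs and $\alpha_{2r}\le r$. By (21), the sequence $\alpha_0,\dots,\alpha_{2r}$ is nondecreasing, and it increases strictly at every height that is not lucky. Its values lie in $\{1,\dots,r\}$, so more than $r$ heights are lucky. Thus

$$P_1[\alpha_{2r}\le r]\le1/10+1/5.$$

If instead $\alpha_{2r}>r$, then $\lambda_r(v_{D-1})\le21$ unless $S_{D-1,r}>20$. A final application of (18) gives

$$P_1[\hat\theta\text{ lies below }v_{D-1},\ \lambda_r(v_{D-1})\le21]\le42/M.$$

The success probability is therefore at most $3/10+1/20+42/M<1/2$.

We conclude that $\sum_j\rho_j>r/420$. By (16), $T\gtrsim r\epsilon^{-2}\log M\gtrsim\epsilon^{-2}\log K$. □

### 3.3 The Price of Few Stages

The three bounds combine to give the main result.

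**Theorem 4** *Under Assumption 1, for all $K\ge2$, $r\ge1$ and $0<\delta\le1/4$,*

$$\sup_{d,\epsilon}\frac{T_r(d,\epsilon,\delta)}{T_\infty(d,\epsilon,\delta)}\asymp1+\frac{\log K}{r^2\log(1/\delta)},$$

*where the supremum is over all $\epsilon>0$ and all positive symmetric $d$ on $K$ alternatives.*

**Proof:** Theorems 1 and 2 give the upper bound. The ratio is always at least one. This gives the lower bound when $K<(20D)^{4D}$ with $D=2r+2$, because then $\log K\lesssim r^2$.

Otherwise take $d$ from Theorem 3 and choose $\epsilon^2\le H(d)/K$. Theorem 1, applied with a large number of stages, gives

$$T_\infty\lesssim H(d)\epsilon^{-2}\log(1/\delta)\lesssim r^2\epsilon^{-2}\log(1/\delta).$$

Theorem 3 gives $T_r\gtrsim\epsilon^{-2}\log K$, and the result follows. □

## 4 SUMMARY

With common random numbers, sub-Gaussian differences and a fixed confidence level, restricting a procedure to $r$ stages costs a worst-case factor of order $1+(\log K)/r^2$. Order $\sqrt{\log K}$ stages always suffice to come within a constant factor of the sequential optimum, and some nested partitions require that many. Iteration is therefore far more valuable than the theory for independent systems suggests.

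The results have three limitations. The term $(\log K)/r^2$ is sharp over all $d$ but not for each $d$, and finding the trade-off for a given $d$ remains open. Because the means are unrestricted, every alternative must be simulated, and avoiding this requires further assumptions on $f$. Finally, we have not optimized the constants or tested the algorithm numerically.
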